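# High-accuracy shadow tomography with limited entanglement: a plateau for fermions and a sharp threshold for qubits

Claude

*Autonomous unpublished manuscript*

## Abstract

The debiased Keyl's algorithm of Pelecanos, Spilecki, and Wright gives unbiased estimates of all Pauli observables of an $N$-qubit state. Running it on blocks of $k$ copies saves a factor of order $\sqrt k$, until $k=4^N$. We determine how far this tradeoff can be improved for two standard families of few-body observables. Our lower bounds allow arbitrary adaptive measurements on blocks of at most $k$ copies, with no quantum memory between blocks.

- Estimating the two-body reduced density matrix of $N$ fermionic modes to entrywise error $\epsilon\le N^{-14}$ takes $\Theta(\Phi\log(N)/\epsilon^2)$ copies. The overhead $\Phi$ equals $N^2/k$ up to $k=N$, **stays at $N$ for all $N\le k\le N^2$**, equals $N^3/k$ up to $k=N^3$, and equals $1$ afterwards.
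- Fix $w\ge3$, let $m$ be the number of weight-$w$ Pauli strings, and let $\epsilon\le N^{-4w}$. If $k=o(N^{w-1})$, estimating these strings takes $(2+o(1))3^w\ln(m)/\epsilon^2$ copies. Random single-qubit measurements are therefore optimal, including the leading constant. If $k=\omega(N^{w-1})$, then $(4+o(1))\ln(m)/\epsilon^2$ copies suffice.

The upper bounds for large blocks come from a new unbiased estimator. Suppose each target Pauli string anticommutes with at most $\Delta$ others. Given a sufficiently accurate preliminary estimate of the state, this estimator has variance $O(1/k+\Delta/k^2)$.

## 1 Introduction

Noncommuting observables cannot be measured together on one copy of a state without adding noise. Their averages over many copies almost commute, so an entangled measurement can remove most of this noise. This work is about how many copies that measurement has to entangle.

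A *$k$-copy protocol* proceeds in rounds. Each round applies a POVM, chosen using the earlier outcomes, to at most $k$ fresh copies of $\rho$, and keeps only the outcome. Let $\mathcal P$ be a set of $m$ distinct nonidentity Pauli strings on $N$ qubits. We write $n_k(\mathcal P,\epsilon)$ for the fewest copies with which such a protocol estimates every $\operatorname{tr}(P\rho)$, $P\in\mathcal P$, to within $\epsilon$. It must succeed with probability at least $2/3$ on every $\rho$.

Pelecanos, Spilecki, and Wright [PSW25] proved that their debiased Keyl's algorithm, run on $k$ copies, estimates each Pauli string without bias and with variance at most

$$
\frac2k+\frac{2\cdot 2^N}{k^{3/2}}. \tag{1}
$$

Combining blocks gives $n_k=O((1+2^N/\sqrt k)\log(m)/\epsilon^2)$. For unstructured problems there is little left to gain. Their $\sqrt k$ saving is optimal for full state tomography [KLMR26, NZ26], and their classical shadows bound has a nearly matching lower bound [Sve26].

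For few-body observables, however, (1) is far from the truth. Chen, Gong, and Zhou [CGZ26] characterized the single-copy cost of any family at high accuracy, up to a logarithm. They also showed that $k$-copy measurements save at most a factor $O(k)$. This leaves a wide range of possible tradeoffs, and (1) might suggest a single power of $k$ followed by saturation. We find that two basic families behave quite differently.

### 1.1 An unbiased estimator for structured observables

Bound (1) comes down to $O(1/k)$ only at $k\approx4^N$. Our first result replaces $4^N$ by the degree of the anticommutation graph.

**Theorem 1.1 (The estimator).** *Suppose each string in $\mathcal P$ anticommutes with at most $\Delta\ge1$ others. For every $k\ge1$, $\delta>0$, and reference state $\rho_0$, there is a measurement on $k$ copies with outputs $(\widehat o_P)_{P\in\mathcal P}$ such that, on every input $\rho^{\otimes k}$,*

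$$
\mathbb E[\widehat o_P]=\operatorname{tr}(P\rho),\qquad 
\sqrt{\operatorname{Var}[\widehat o_P]}\le\Big(1+\frac{\Delta}{\delta k}\Big)\Big(\sqrt{\frac{2+\delta}{k}}+\beta\Big).
$$

*Here $\beta=\max_R|\operatorname{tr}(R(\rho-\rho_0))|$, where $R$ ranges over all Pauli strings.*

Take $\delta=\max\{\sqrt{\Delta/k},\Delta/k\}$. If $\beta\le k^{-1/2}$, the variance is $O(1/k+\Delta/k^2)$. If $\beta=o(k^{-1/2})$ and $k=\omega(\Delta)$, it is at most $(2+o(1))/k$, the leading term of (1). A suitable $\rho_0$ can be learned from $\operatorname{poly}(N,k)$ copies. We make no claim of computational efficiency.

### 1.2 Application 1: fermionic two-body observables

Let $\gamma_1,\dots,\gamma_{2N}$ be Majorana operators, represented as pairwise anticommuting Pauli strings. For $S\subseteq[2N]$, let $\gamma_S$ be the product of the corresponding operators, with a phase making it Hermitian. Put $\mathcal M_q=\{\gamma_S:|S|=q\}$.

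The two-body reduced density matrix determines the energy under any two-body Hamiltonian. Each of its entries is a bounded linear combination of $1$ and $O(1)$ expectations from $\mathcal M_2\cup\mathcal M_4$. The family $\mathcal M_4$ dominates the cost.

**Theorem 1.2 (The fermionic tradeoff).** *Define*

$$
\Phi(N,k)=\begin{cases}N^2/k&1\le k\le N,\\ N&N\le k\le N^2,\\ N^3/k&N^2\le k\le N^3,\\ 1&k\ge N^3.\end{cases}
$$

*For all sufficiently large $N$, all $k$, and all $0<\epsilon\le N^{-14}$,*

$$
n_k(\mathcal M_4,\epsilon)=\Theta\Big(\Phi(N,k)\cdot\frac{\log N}{\epsilon^2}\Big).
$$

*Moreover, every unbiased estimator on $k$ copies has average variance $\Omega(\Phi(N,k)/k)$ over $\mathcal M_4$ at the maximally mixed state.*

Thus enlarging the blocks from $N$ to $N^2$ copies gains only a constant factor, although enlarging them further gains another factor of $N$.

Fermionic classical shadows [ZRM21] have overhead $O(N^2)$, and single-copy protocols need $\Omega(N^2/\epsilon^2)$ copies [KGKB25]. The general bound of [CGZ26] then gives $\Omega(N^2/(k\epsilon^2))$ at high accuracy. Theorem 1.2 improves this by a factor of $N\log N$ throughout $N^2\le k\le N^3$, and it supplies a matching algorithm for every $k$. Related work treats few-copy tomography of fermionic Gaussian states [Rub26] and Majorana correlations under a bound on the dimension of a persistent memory [TS26].

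Some restriction on $\epsilon$ is necessary, because two-copy protocols can always make do with $O(\log(m)/\epsilon^4)$ copies [CGY24, KGKB25]. We have not optimized the exponent $14$.

### 1.3 Application 2: local Pauli observables

Let $\mathcal P_w$ consist of the $m=3^w\binom Nw$ strings of weight $w$. Measuring each qubit in a random Pauli basis estimates them with variance at most $3^w$ [HKP20]. Single-copy protocols need $\Omega(3^w/\epsilon^2)$ copies [KGKB25]. After losing a factor of $k$, this bound says nothing once $k$ exceeds the constant $3^w$. We show that there is in fact no gain until $k$ is polynomial in $N$.

**Theorem 1.3 (The local Pauli threshold).** *Fix $w\ge3$, let $N\to\infty$, and let $0<\epsilon\le N^{-4w}$.*

1. *If $k=o(N^{w-1})$, then $n_k(\mathcal P_w,\epsilon)=(2+o(1))3^w\ln(m)/\epsilon^2$. Moreover, every unbiased estimator on $k$ copies has average variance at least $(1-o(1))3^w/k$ over $\mathcal P_w$ at the maximally mixed state.*
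2. *If $k=\omega(N^{w-1})$, then $n_k(\mathcal P_w,\epsilon)$ lies between $(2-o(1))\ln(m)/\epsilon^2$ and $(4+o(1))\ln(m)/\epsilon^2$.*

### 1.4 Technical overview

**Lower bounds.** As in [GM00, CGZ26, KLMR26], we bound the Fisher information of one block. A change of measure turns this into a bound for adaptive protocols, keeping both the logarithm and its constant.

For fermions, we control the quartic expectations of a state by its largest quadratic fluctuation. This refines the anticommutator idea that Christiansen [Chr24] used to bound two-body density matrices. The quadratic observables form a space of dimension only $O(N^2)$. This limits how large a fluctuation a measurement outcome can induce across many copies, and it produces the plateau.

For qubits, we express the information through overlaps between two sets of classical shadows. We separate small overlaps from large ones, as in covariance estimation [ALPT10]. Small overlaps are negligible when $k=o(N^{w-1})$. A conditioning argument in the style of [BH13] reduces the large overlaps to a sum-of-squares inequality at one site.

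**Upper bounds.** We couple the copies weakly to Gaussian pointers. This idea goes back to [AK65], and collective weak measurements were used for shadow tomography in [Sin24]. As in local asymptotic normality [KG09], the pointers should be adapted to the covariance of the state. Adapted pointers, however, cause a bias that is difficult to invert. We add classical random rotations so that the *total* disturbance is isotropic. The bias becomes a known scalar, and the effect of the added rotations can be subtracted.

### 1.5 Open problems

1. **(Higher fermionic degree)** Is the overhead for $\mathcal M_{2q}$ of order $N^{q-1}$ throughout $N\le k\le N^q$? Our lower bound covers only $q=2$.
2. **(Moderate accuracy)** What are the tradeoffs between our accuracy range and constant $\epsilon$?
3. **(Efficiency)** Can the measurement of Theorem 1.1 be implemented in polynomial time for these two families?

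### 1.6 Paper organization

Sections 2 and 3 relate information and variance to sample complexity. Sections 4 and 5 prove the two applications, assuming Theorem 1.1. Section 6 proves Theorem 1.1.

## 2 Preliminaries

Write $P^{(j)}$ for $P$ acting on copy $j$, and put $\Gamma_P=\sum_jP^{(j)}$.

**Definition 2.1 (Information per copy).** An *ensemble* on $k$ copies is a random state $\omega$ with $\mathbb E\omega=I/2^{Nk}$. Its information about $P$ is

$$
\mathcal I_P=\mathbb E\big[\operatorname{tr}(\omega\Gamma_P)^2\big].
$$

Its *information per copy* is $\frac1{km}\sum_{P\in\mathcal P}\mathcal I_P$. Let $\iota_k(\mathcal P)$ be the supremum of the information per copy over ensembles on at most $k$ copies.

A POVM defines an ensemble: draw its outcome on the maximally mixed input, and normalize the corresponding effect (or effect density). On input $\tau$, the outcome then has density $2^{Nk}\operatorname{tr}(\omega\tau)$ relative to this law. We have $\mathcal I_P\le\mathbb E\operatorname{tr}(\omega\Gamma_P^2)=k$, so $\iota_k\le1$. Measuring a single string shows that $\iota_k\ge1/m$.

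**Lemma 2.2 (Cramér–Rao).** *An unbiased estimator on $k$ copies has average variance at least $1/(k\iota_k)$ at the maximally mixed state.*

*Proof.* Differentiating the unbiasedness condition along $(I+\theta P)/2^N$ at $\theta=0$ gives $1=\mathbb E[\widehat o_P\operatorname{tr}(\omega\Gamma_P)]$. By Cauchy–Schwarz, $\operatorname{Var}[\widehat o_P]\ge1/\mathcal I_P$. Now average over $P$ and use Jensen's inequality. ∎

We use two known algorithms.

**Fact 2.3 ([CGY24, Theorem 6]).** *A two-copy protocol estimates all $N$-qubit Pauli expectations to within $\beta$, with probability $0.99$, using $O(N/\beta^4)$ copies.*

**Fact 2.4 ([Cat12]).** *Given $s>2\ln(2/\eta)$ independent samples of a real random variable whose variance is at most a known $v$, one can estimate its mean with probability at least $1-\eta$ to within*
$$\sqrt{\frac{2v\ln(2/\eta)}{s-2\ln(2/\eta)}}.$$

We also need three standard facts about Majorana operators. Call $A=\sum_{|S|=2}a_S\gamma_S$ a *unit quadratic* if $a$ is a real unit vector.

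- A unit quadratic is unitarily equivalent to $\sum_{i=1}^N\nu_iZ_i$ with $\sum_i\nu_i^2=1$.
- Conjugation by $e^{it\gamma_S}$ with $|S|=2$ maps unit quadratics to unit quadratics.
- The possible arrays of quadratic expectations are exactly the real antisymmetric matrices of operator norm at most $1$. In particular, this set is closed under negation.

## 3 From one block to sample complexity

**Proposition 3.1 (Upper bound).** *In the setting of Theorem 1.1, let $k,m\ge2$ and $\epsilon\le(kN)^{-2}$. Then $n_k=O((1+\Delta/k)\ln(m)/\epsilon^2)$. If $N$, $m$, and $k/\Delta$ all tend to infinity, then $n_k\le(4+o(1))\ln(m)/\epsilon^2$.*

*Proof.* Apply Fact 2.3 with error $\frac12(kN)^{-1/2}$, and let $\rho_0$ be any state consistent with the estimates to that error. With probability $0.99$, such a state exists and has $\beta\le(kN)^{-1/2}$. This step uses $O(k^2N^3)=O(1/(N\epsilon^2))$ copies.

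Run Theorem 1.1 on fresh blocks with $\delta=\max\{\sqrt{\Delta/k},\Delta/k\}$, and let $v$ be its variance bound. By Fact 2.4 with $\eta=1/(10m)$, it suffices to use $\lceil2(1+v/\epsilon^2)\ln(20m)\rceil$ blocks. Finally, $kv=O(1+\Delta/k)$ in general, and $kv=2+o(1)$ in the stated limit. ∎

**Proposition 3.2 (Lower bound).** *Let $m\to\infty$ and $\epsilon\le(km)^{-2}$. Suppose a $k$-copy protocol uses at most $n$ copies and succeeds with probability at least $2/3$ on each state of the form $\rho_\theta=(I+\sum_{P\in\mathcal P}\theta_PP)/2^N$. Then*

$$
n\ge(2-o(1))\frac{\ln m}{\iota_k(\mathcal P)\,\epsilon^2}.
$$

*Proof.* Write $\iota=\iota_k(\mathcal P)$. We may assume that $n\iota\epsilon^2\le2\ln m$. Fix $\eta\in(0,1)$, and set $\epsilon'=(1+\eta)\epsilon$ and $r=m^{1/4}\epsilon$. Draw $\theta$ uniformly from $[-r,r]^m$.

**One round.** Put $H_\theta=\sum_P\theta_PP$. A round on $k'\le k$ copies has outcome density $\ell_\theta=\operatorname{tr}(\omega(I+H_\theta)^{\otimes k'})$. On $[-2r,2r]^m$ we have $\|H_\theta\|\le2m^{-3/4}/k^2$. Hence, uniformly,

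$$
\ell_\theta=1+o(1),\qquad \partial_P\ell_\theta=\operatorname{tr}(\omega\Gamma_P)+O(m^{-3/4}).
$$

For $s=\pm1$, let $\theta'=\theta+s\epsilon'e_P$ and $\xi=\ell_{\theta'}/\ell_\theta-1$. Then $|\xi|=O(k\epsilon)=o(1)$. Conditionally on the past,

$$
\mathbb E_\theta\xi=0,\qquad \mathbb E_\theta\xi^2\le(1+o(1))\epsilon'^2(\mathcal I_P+m^{-5/4}).
$$

**All rounds.** Let $S_P$ be the sum of $\mathcal I_P+m^{-5/4}$ over the rounds performed. Since $\iota\ge1/m$, every transcript satisfies $\frac1m\sum_PS_P\le(1+o(1))n\iota$.

Center each term $\ln(1+\xi)$ by its conditional mean. This shows that the log-likelihood ratio of $\theta'$ to $\theta$ is at least

$$
M_{P,s}-(\tfrac12+o(1))\epsilon'^2S_P, \tag{2}
$$

where $M_{P,s}$ is the final value of a martingale with $\mathbb EM_{P,s}^2\le2\epsilon'^2\mathbb ES_P$. In particular, $\mathbb EM_{P,s}^2$ is $O(\ln m)$ on average over $P$.

Call $P$ *good* if

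$$
S_P\le(1+\eta)n\iota,\qquad \max_s|M_{P,s}|\le(\ln m)^{2/3},\qquad |\theta_P|\le r-\epsilon'.
$$

On every transcript, the first condition holds for at least an $\eta/2-o(1)$ fraction of the strings. The other two fail for an $o(1)$ fraction in expectation. Therefore, for large $m$,

$$
\sum_P\Pr[\text{the protocol succeeds and }P\text{ is good}]\ge\eta m/4.
$$

**Shifting one coordinate.** Let $F_{P,s}$ be the event that $s(\theta_P-\widehat o_P)>\epsilon$ while every other estimate is within $\epsilon$. These $2m$ events are disjoint.

Suppose the protocol succeeds and $P$ is good. Let $s$ be the sign of $\theta_P-\widehat o_P$, taking $s=1$ at zero. Replacing $\theta$ by $\theta'$ and keeping the transcript gives a point of $F_{P,s}$. The shift preserves the prior density, and (2) bounds the change in likelihood. Consequently,

$$
1\ge\sum_{P,s}\Pr[F_{P,s}]\ge\frac{\eta m}4\exp\Big(-(\ln m)^{2/3}-(\tfrac12+o(1))(1+\eta)^3n\iota\epsilon^2\Big).
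$$

Take logarithms and let $\eta\to0$. ∎

**Corollary 3.3.** *If $\mathcal P$ contains $m'\to\infty$ commuting strings and $\epsilon\le(m')^{-2}$, then $n_k\ge(2-o(1))\ln(m')/\epsilon^2$ for every $k$.*

*Proof.* The states $\rho_\theta$ for this subfamily have a common eigenbasis. On these states, any protocol can be simulated by measuring each copy in that basis. Apply Proposition 3.2 with $k=1$. ∎

## 4 Fermionic two-body observables

### 4.1 The information bound

For a state $\tau$, let $\lambda(\tau)$ be the maximum of $\operatorname{tr}(\tau A^2)$ over unit quadratics $A$. The normal form in Section 2 gives $\lambda(\tau)\le N$.

**Lemma 4.1.** *Every state $\tau$ satisfies $\sum_{|S|=4}\operatorname{tr}(\tau\gamma_S)^2\le\frac32N\lambda(\tau)$.*

*Proof.* Write $t_S=\operatorname{tr}(\tau\gamma_S)$ for $|S|=4$. For distinct $a,b\in[2N]$, define

$$
s_a=\sum_{S\ni a}t_S^2,\qquad H_a=\sum_{S\ni a}t_S\gamma_S,\qquad H_{ab}=\sum_{S\supseteq\{a,b\}}t_S\gamma_S.
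$$

We claim that

$$
H_a^2=\sum_{b\ne a}H_{ab}^2-2s_aI. \tag{3}
$$

Consider two sets $S,S'$ containing $a$. If $|S\cap S'|$ is odd, their monomials anticommute, so the two orders cancel on both sides. If $|S\cap S'|=2$, each ordered product appears once on each side. If $S=S'$, it appears once in $H_a^2$ and three times in the sum. This proves (3).

We can write $H_{ab}=\gamma_{\{a,b\}}A_{ab}$, where $A_{ab}$ is a quadratic with coefficients $\pm t_S$ that involves neither $a$ nor $b$. Thus $H_{ab}^2=A_{ab}^2$. The squared coefficients of the $A_{ab}$, summed over $b$, total $3s_a$. It follows that

$$
s_a^2=\operatorname{tr}(\tau H_a)^2\le\operatorname{tr}(\tau H_a^2)\le3s_a\lambda(\tau).
$$

Hence $s_a\le3\lambda(\tau)$. The lemma follows from $\sum_St_S^2=\frac14\sum_{a=1}^{2N}s_a$. ∎

**Lemma 4.2.** *Let $\omega$ be an ensemble on $k$ copies, and let $\overline\omega$ be the average of its $k$ single-copy marginals. Then $\mathbb E\lambda(\overline\omega)\le3+36N^2/k$.*

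*Proof.* In the maximally mixed state, a unit quadratic is distributed as a Rademacher sum of variance $1$. Such a sum is $1$-subgaussian, so $2^{-N}\operatorname{tr}e^{A^2/4}\le\sqrt2$. By Jensen's inequality in the state $\omega$,

$$
\mathbb E\exp\Big(\frac k4\operatorname{tr}(\overline\omega A^2)\Big)\le\mathbb E\operatorname{tr}\big(\omega\,(e^{A^2/4})^{\otimes k}\big)\le2^{k/2}.
$$

The coefficient sphere has a $1/4$-net with at most $9^{2N^2}$ points. The maximum of a positive semidefinite quadratic form on the sphere is at most twice its maximum on this net. Therefore $\mathbb E\exp(k\lambda(\overline\omega)/8)\le9^{2N^2}2^{k/2}$. Take logarithms and apply Jensen's inequality again. ∎

Since $\operatorname{tr}(\omega\Gamma_P)=k\operatorname{tr}(\overline\omega P)$, the two lemmas show that the information per copy of $\omega$ is at most

$$
\frac{3kN}{2\binom{2N}4}\min\Big\{N,\ 3+\frac{36N^2}k\Big\}.
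$$

This expression is nondecreasing in $k$. Together with $\iota_k\le1$, it gives

$$
\iota_k(\mathcal M_4)=O\Big(\min\Big\{\frac k{N^2},\ \frac1N+\frac k{N^3},\ 1\Big\}\Big)=O\big(1/\Phi(N,k)\big). \tag{4}
$$

### 4.2 An algorithm for small blocks

For small blocks, we measure the quadratic observables weakly and multiply pairs of outcomes.

**Lemma 4.3.** *If $k\le N$ and $\epsilon\le N^{-5}$, then $n_k(\mathcal M_4,\epsilon)=O(N^2\log(N)/(k\epsilon^2))$.*

*Proof.* **Removing the quadratic expectations.** Estimate each observable in $\mathcal M_2$ separately to error $c\sqrt{\epsilon/N^3}$, for a small constant $c$. This takes $O(N^5\log(N)/\epsilon)$ copies and succeeds with probability $0.99$. Choose a state consistent with the estimates, and let $\tau$ be a state with the opposite quadratic expectations.

Replacing each input copy by $\tau$ independently with probability $1/2$ produces copies of $\rho'=(\rho+\tau)/2$. For small enough $c$,

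$$
b^2:=\sum_{|S|=2}\operatorname{tr}(\rho'\gamma_S)^2\le\frac{\epsilon}{4e^6N}.
$$

As $\tau$ is known, it suffices to estimate the quartic expectations of $\rho'$ to error $\epsilon/2$.

**The measurement.** On each block, go through the pairs $S$ in a fixed order. For each one, apply the measurement with outcome $x_S\in\mathbb R$ and Kraus operators

$$
K_S(x)=(2\pi N)^{-1/4}\exp\big(-(x-\Gamma_S)^2/(4N)\big),\qquad \Gamma_S=\sum_j\gamma_S^{(j)}.
$$

Gaussian integration in an eigenbasis of $\Gamma_S$ gives, for every operator $X$,

$$
\mathcal E_S(X):=\int K_SXK_S\,dx=\mathbb E_t\big[e^{it\Gamma_S}Xe^{-it\Gamma_S}\big],\qquad 
\int xK_SXK_S\,dx=\mathcal E_S\big(\tfrac12\{\Gamma_S,X\}\big),
$$

where $t\sim\mathcal N(0,1/(4N))$. For a Pauli string $R$, the map $\mathcal E_S$ fixes $R^{(j)}$ if $R$ commutes with $\gamma_S$. Otherwise it multiplies $R^{(j)}$ by $e^{-1/(2N)}$. Any composition of these maps is an average of conjugations by unitaries $V^{\otimes k}$, where $V$ preserves unit quadratics.

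**The mean.** Let $S,S'$ be disjoint pairs, with $S$ measured first. At most $4N$ quadratic monomials anticommute with $\gamma_{S'}$. The maps between $S$ and $S'$ therefore multiply $\Gamma_{S'}$ by a known $\alpha_1\in[e^{-2},1]$. Next,

$$
\tfrac12\{\Gamma_S,\Gamma_{S'}\}=\sum_j(\gamma_S\gamma_{S'})^{(j)}+\sum_{j\ne l}\gamma_S^{(j)}\gamma_{S'}^{(l)}.
$$

At most $8N$ quadratic monomials anticommute with $\gamma_S\gamma_{S'}$. The remaining maps therefore multiply the first sum by a known $\alpha_2\in[e^{-4},1]$. After these maps, each term in the second sum has expectation at most $b^2$ in absolute value, because $|\operatorname{tr}(\rho'A)|\le b$ for every unit quadratic $A$.

It follows that $x_Sx_{S'}/(\alpha_1\alpha_2k)$ estimates $\operatorname{tr}(\rho'\gamma_S\gamma_{S'})$ with bias at most $e^6kb^2\le\epsilon/4$.

**The variance.** The marginal law of $x_S$ is a mixture over $V$. Given $V$, it is an $\mathcal N(0,N)$ variable plus $k$ independent signs, each of mean at most $b$ in absolute value. Hence

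$$
\mathbb Ex_S^4=O(N^2+k^2+k^4b^4)=O(N^2).
$$

By Cauchy–Schwarz, our estimator has variance $O(N^2/k^2)$. Every quartic monomial has the form $\pm\gamma_S\gamma_{S'}$, so $O(N^2\log(N)/(k^2\epsilon^2))$ blocks suffice by Fact 2.4. ∎

*Proof of Theorem 1.2.* For $k\le N^2$, apply Lemma 4.3 with blocks of size $\min\{k,N\}$. Two quartic monomials anticommute only if their index sets intersect, so $\Delta=O(N^3)$. For $k\ge N^2$, we can therefore apply Proposition 3.1 with blocks of size $\min\{k,N^3\}$. This proves the upper bound.

For $k\le N^3$, we have $(km)^2\le N^{14}$, so Proposition 3.2 and (4) give the lower bound. For larger $k$, apply Corollary 3.3 to $\lfloor N/2\rfloor$ monomials with disjoint index sets. The variance bound follows from (4) and Lemma 2.2. ∎

Including $\mathcal M_2$ changes only the constant. For $k=1$, measure its elements separately. For $k\ge2$, use Proposition 3.1 with $\Delta\le4N$ and blocks of size $\min\{k,N\}$.

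## 5 Local Pauli observables

Throughout this section, $w\ge3$ is fixed and implied constants may depend on it.

**Theorem 5.1.** *If $k=o(N^{w-1})$, then $\iota_k(\mathcal P_w)\le(1+o(1))3^{-w}$.*

The hypothesis $w\ge3$ is needed. Apply Keyl's two-copy measurement separately to the two copies of each qubit. On the maximally mixed input, each such pair yields the singlet with probability $1/4$, and a uniformly random $|v\rangle^{\otimes2}$ otherwise. The information per copy is $2\cdot4^{-w}$, which exceeds $3^{-w}$ for $w=1,2$.

### 5.1 Information as a sum of overlaps

Let *site $i$* consist of the $i$-th qubit of each of the $k$ copies. Given an ensemble $\omega$, measure every qubit in an independent, uniformly random Pauli basis. Let $y_{ij}\in\{\pm3e_1,\pm3e_2,\pm3e_3\}$ be three times the Bloch vector of the outcome at site $i$ of copy $j$. Products of coordinates from distinct qubits are unbiased for the corresponding Pauli strings.

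Write $y_j=(y_{ij})_{i\le N}$, which lies in a set $\mathcal Y$ of size $6^N$. Since $\mathbb E\omega$ is maximally mixed, $y_1,\dots,y_k$ are unconditionally independent and uniform on $\mathcal Y$. Let $z$ be a second such sample, independent of $y$ given $\omega$.

For $u,v\in(\mathbb R^3)^N$, define

$$
\langle u,v\rangle=\frac1N\sum_iu_i\cdot v_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad f(u,v)=\binom Nw^{-1}\sum_{|S|=w}\prod_{i\in S}u_i\cdot v_i.
$$

Expanding the dot products gives

$$
\frac{3^w}{km}\sum_P\mathcal I_P=\frac1k\sum_{j=1}^k\mathbb E\sum_{l=1}^kf(z_j,y_l). \tag{5}
$$

Comparing sampling with and without replacement shows that $f(u,v)=\langle u,v\rangle^w+O(1/N)$ on $\mathcal Y\times\mathcal Y$.

**Lemma 5.2 (Small overlaps).** *For fixed $\eta\in(0,1)$ and $k=o(N^{w-1})$,*

$$
\mathbb E\max_{u\in\mathcal Y}\sum_lf(u,y_l)\,\mathbf 1\big[|\langle u,y_l\rangle|\le\eta\big]\le O(\eta)+o(1).
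$$

*Proof.* Fix $u$, let $v$ be uniform on $\mathcal Y$, and put $t=\max\{\sqrt N|\langle u,v\rangle|,9\}$. The numbers $u_i\cdot v_i$ are independent, symmetric, and bounded by $9$. So $\mathbb Ef(u,v)=0$, and Hoeffding's inequality gives $\Pr[t>s]\le2e^{-s^2/162}$ for $s\ge9$.

For every $q\ge1$, the $q$-th power sum of these numbers has magnitude at most $(t\sqrt N)^q$. By Newton's identities and induction, so does their $q$-th elementary symmetric polynomial. Hence $|f(u,v)|\le w^w(t/\sqrt N)^w$.

Let $F=f(u,v)\mathbf 1[|\langle u,v\rangle|\le\eta]$ and $a=N/(200w^w\eta)$. For large $N$, we have $a|F|\le t^2/200$, since $w\ge3$. Also $|\mathbb EF|=O(e^{-N\eta^2/162})$. Therefore

$$
\mathbb Ee^{aF}\le1+a\,\mathbb EF+a^2\,\mathbb E\big[F^2e^{a|F|}\big]\le1+O\big(ae^{-N\eta^2/162}+a^2N^{-w}\big).
$$

Multiply this bound over the $k$ independent samples and sum over $u$. By Jensen's inequality, the expected maximum is at most

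$$
\frac{N\ln6}{a}+O\big(ke^{-N\eta^2/162}+kaN^{-w}\big)=O(\eta)+o(1).\qquad∎
$$

### 5.2 Reduction to one site

Let $\mathcal G_i$ be generated by $\omega$ and the outcomes $y$ at sites $1,\dots,i$. Let $\tau_i$ be the state of site $i$ conditioned on $\mathcal G_{i-1}$. Define

$$
r_{ij}=\mathbb E[y_{ij}\mid\omega],\qquad b_{ij}=\mathbb E[y_{ij}\mid\mathcal G_{i-1}],
$$

and collect these into $r_j,b_j\in(\mathbb R^3)^N$. Both $r_{ij}$ and $b_{ij}$ are Bloch vectors. In particular, $b_{ij}$ is the Bloch vector of qubit $j$ in $\tau_i$.

**Lemma 5.3 (Conditioning).** *For every positive integer $B\le N/w$, an ensemble on $N$ sites can be replaced by one on $M=\lfloor N/B\rfloor$ sites that has at least the same information per copy and satisfies*

$$
\frac1k\sum_j\mathbb E\|b_j-r_j\|^2\le\frac1B.
$$

*Proof.* First permute the sites of $\omega$ uniformly at random. This preserves the information per copy. For $0\le s<i\le N$, the quantity

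$$
e(s)=\frac1k\sum_j\mathbb E\big|\mathbb E[y_{ij}\mid\mathcal G_s]\big|^2
$$

is now independent of $i$. It is nondecreasing in $s$ and lies in $[0,1]$. So some $s\in\{0,M,\dots,(B-1)M\}$ has $e(s+M-1)-e(s)\le1/B$.

Take the new ensemble to be the state of sites $s+1,\dots,s+M$ conditioned on $\mathcal G_s$. Its mean given $\omega$ is the marginal of $\omega$ on those sites. It is therefore an ensemble. By Jensen's inequality and permutation symmetry, its information per copy is no smaller than before.

For each retained site $i$, orthogonality of martingale increments shows that the new vectors satisfy $\frac1k\sum_j\mathbb E|b_{ij}-r_{ij}|^2=e(i-1)-e(s)\le1/B$. ∎

Write $\vec\sigma_j$ for the vector of Pauli matrices on qubit $j$ of a site, and put

$$
Q_{jl}=\langle b_j,b_l\rangle,\qquad g_{jl}=\frac1N\sum_i\operatorname{tr}(\tau_i\,\vec\sigma_j\cdot\vec\sigma_l).
$$

The next lemma is the source of the exact constant.

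**Lemma 5.4 (One site).** *Suppose $|g_{ll'}|\le\xi$ for all $l\ne l'$. Then, for every $j$ and every $L\subseteq[k]$ with $|L|\le K$,*

$$
\sum_{l\in L}|Q_{jl}|^3\le1+O(K^2\xi).
$$

*Proof.* Put $x=Q_{jj}\in[0,1]$, $\Sigma=\sum_{l\in L\setminus\{j\}}Q_{jl}^2$, and $\vec S=\frac13\sum_{l\in L\setminus\{j\}}Q_{jl}\vec\sigma_l$. For $b\in\mathbb R^3$ and distinct $j,l,l'$, we have

$$
\{b\cdot\vec\sigma_j,\ \vec\sigma_j\cdot\vec\sigma_l\}=2b\cdot\vec\sigma_l,\qquad
(\vec\sigma_j\cdot\vec\sigma_l)^2=3-2\vec\sigma_j\cdot\vec\sigma_l,\qquad
\{\vec\sigma_j\cdot\vec\sigma_l,\ \vec\sigma_j\cdot\vec\sigma_{l'}\}=2\vec\sigma_l\cdot\vec\sigma_{l'}.
$$

These identities give

$$
\begin{aligned}
0&\le\frac1N\sum_i\operatorname{tr}\Big(\tau_i\big(b_{ij}\cdot\vec\sigma_j-x-\vec\sigma_j\cdot\vec S\big)^2\Big)\\
&=x-2x^2-\tfrac23\Sigma+\big(x^2+\tfrac13\Sigma+O(K^2\xi)\big).
\end{aligned}
$$

Thus $\Sigma\le3x(1-x)+O(K^2\xi)$. Since $|Q_{jl}|\le1$, the sum in the lemma is at most $x^3+\Sigma$. Finally, $x^3+3x(1-x)=1-(1-x)^3\le1$. ∎

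### 5.3 Completing the proof

*Proof of Theorem 5.1.* It suffices to consider an arbitrary sequence of ensembles on $k=o(N^{w-1})$ copies. Fix $\eta$ and $B$. Apply Lemma 5.3 and call the new number of sites $N$. We still have $k=o(N^{w-1})$. Define $b'_j$ from $z$ as $b_j$ was defined from $y$.

For all $j,l$ and all $l'\ne l$, each of

$$
\langle y_l,y_{l'}\rangle,\qquad \langle y_l,y_{l'}\rangle-g_{ll'},\qquad \langle r_j,y_l-b_l\rangle,\qquad \langle z_j-b'_j,y_l\rangle
$$

is an average of $N$ bounded martingale differences. For the first, use the unconditional law of $y$. For the next two, use the filtration $\mathcal G_i$. For the last, condition on $\omega$ and $y$, and reveal $z$ site by site.

By Azuma's inequality, all these quantities have magnitude at most $N^{-1/3}$, except with probability $O(k^2)e^{-\Omega(N^{1/3})}$. Let $L_j=\{l:|\langle z_j,y_l\rangle|>\eta\}$. The exceptional event contributes $o(1)$ to $\mathbb E\sum_{l\in L_j}f(z_j,y_l)$, so we work outside it.

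Put $K=\lceil100/\eta^2\rceil$. If $L_j$ had $K$ elements, then Cauchy–Schwarz applied to a signed sum of the corresponding $y_l$ would give

$$
K\eta\le3\sqrt{9K+K^2N^{-1/3}}.
$$

This fails for large $N$, so $|L_j|<K$. Furthermore,

$$
\langle z_j,y_l\rangle-Q_{jl}=\langle z_j-b'_j,y_l\rangle+\langle b'_j-r_j,y_l\rangle+\langle r_j,y_l-b_l\rangle+\langle r_j-b_j,b_l\rangle.
$$

For all $l$ simultaneously, this has magnitude at most $d_j:=2N^{-1/3}+3\|b'_j-r_j\|+\|b_j-r_j\|$. Lemma 5.4, with $\xi=2N^{-1/3}$, now gives

$$
\sum_{l\in L_j}f(z_j,y_l)\le\sum_{l\in L_j}|Q_{jl}|^3+O(Kd_j+K/N)\le1+O(Kd_j)+o(1).
$$

By Lemma 5.3, $\frac1k\sum_j\mathbb Ed_j\le4/\sqrt B+o(1)$. Lemma 5.2 bounds the terms with $l\notin L_j$. Hence (5) is at most

$$
1+O(\eta)+O(K/\sqrt B)+o(1).
$$

Let $N\to\infty$, then $B\to\infty$, and then $\eta\to0$. ∎

*Proof of Theorem 1.3.* In item 1, we have $(km)^2\le N^{4w}$ for large $N$. The lower bounds therefore follow from Theorem 5.1, Proposition 3.2, and Lemma 2.2. The random Pauli estimator has magnitude and variance at most $3^w$, so Bernstein's inequality and a union bound give the matching upper bound.

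For item 2, note that $\Delta=O(N^{w-1})$, and apply Proposition 3.1 with blocks of size $\min\{k,N^w\}$. For the lower bound, apply Corollary 3.3 to the $\binom Nw$ weight-$w$ strings of $Z$'s. ∎

## 6 The estimator and its moments

We now prove Theorem 1.1. All its parameters are fixed in this section. Asymptotic notation refers to a step size $h\to0$, and is uniform in the states involved.

### 6.1 The measurement

Write $\mathcal P=\{P_1,\dots,P_m\}$ and $U(v)=\exp(-i\sum_av_aP_a)$ for $v\in\mathbb R^m$. Set

$$
T=\lceil h^{-1}\ln(1/h)\rceil,\qquad c_t=he^{-th},\qquad \kappa=\frac1{4k\delta}.
$$

For $p=(p_1,\dots,p_T)\in(\mathbb R^m)^T$, let $V_t=U(p_t)\cdots U(p_1)$, with $V_0=I$. Using Duhamel's formula, define

$$
A_a(p):=\sum_{t=1}^Tc_t\,iV_T^\dagger\frac{\partial V_T}{\partial p_{t,a}}
=\sum_{t=1}^Tc_t\int_0^1V_{t-1}^\dagger U(sp_t)^\dagger P_aU(sp_t)V_{t-1}\,ds. \tag{6}
$$

This operator is Hermitian, and $\|A_a(p)\|\le\sum_tc_t\le1$.

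**Definition 6.1 (The estimator).**

1. Starting from $\rho_0$, carry out the following classical steps for $t=1,\dots,T$. Form the matrices
$$
(C_t)_{ab}=\operatorname{Re}\operatorname{tr}(\rho_{t-1}P_aP_b),\qquad G_t=\frac1{4k}(C_t+\delta I)^{-1}\preceq\kappa I.
$$
Sample $u_t\sim\mathcal N(0,h(\kappa I-G_t))$, and set
$$
\rho_t=\mathbb E_{v\sim\mathcal N(u_t,hG_t)}\big[U(v)\rho_{t-1}U(v)^\dagger\big].
$$
2. Prepare a pointer in $L^2(\mathbb R^{mT})$. Its wavefunction $\phi_u(p)$ is the positive square root of the density of $\prod_t\mathcal N(u_t,hG_t)$.
3. Apply $V_T^{\otimes k}$ to the copies, controlled on the pointer coordinate $p$.
4. Measure the commuting pointer observables $X_a=\frac1k\sum_tc_t\,i\,\partial/\partial p_{t,a}$, obtaining outcomes $Y_a$.
5. Output
$$
\widehat o_{P_a}=\operatorname{tr}(P_a\rho_0)+\frac{Y_a-\mu_a(u)}{\alpha_a},\qquad \mu_a(u)=\int\phi_u(p)^2\operatorname{tr}(\rho_0A_a(p))\,dp.
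$$
The constant $\alpha_a$ is defined in (7).

For the analysis, let $p$ be a random vector with density $\phi_u^2$ given $u$. The pairs $(u_t,p_t)$ can be generated in order of $t$. Given all earlier pairs, $p_t$ is a centered Gaussian with covariance $h(\kappa I-G_t)+hG_t=h\kappa I$. Thus, unconditionally, **all coordinates of $p$ are independent $\mathcal N(0,h\kappa)$ variables**.

### 6.2 Two lemmas

Call a random unitary *symmetric* if conjugation by any Pauli string preserves its law. Such a conjugation only changes the signs of some coordinates of $p$. Hence $U(p_t)$ and $U(sp_t)V_{t-1}$ are symmetric.

**Lemma 6.2.** *Let $W$ be symmetric and let $R$ be a Pauli string. Then $\mathbb E[W^\dagger RW]$ is a multiple of $R$. For any random Hermitian matrix $D$ independent of $W$,*

$$
\mathbb E\big[\operatorname{tr}(W^\dagger RWD)^2\big]\le\max_{R'}\mathbb E\big[\operatorname{tr}(R'D)^2\big].
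$$

*Proof.* Expand $W^\dagger RW=\sum_{R'}o_{R'}R'$ in Pauli strings. The coefficients are real and satisfy $\sum_{R'}o_{R'}^2=1$. Conjugating $W$ by a Pauli string multiplies $o_{R'}$ by $\chi(R)\chi(R')$, where $\chi=\pm1$ records commutation with that string. Averaging over the string shows that $\mathbb Eo_{R'}=0$ for $R'\ne R$, and that $\mathbb E[o_{R'}o_{R''}]=0$ for $R'\ne R''$. Both claims follow. ∎

Let $\Delta_a\le\Delta$ count the strings in $\mathcal P$ that anticommute with $P_a$. Lemma 6.2 and a Taylor expansion give

$$
\mathbb E[U(p_t)^\dagger P_aU(p_t)]=\lambda_aP_a,\qquad \lambda_a=1-2h\kappa\Delta_a+O(h^2).
$$

Substituting into (6),

$$
\mathbb EA_a(p)=\alpha_aP_a,\qquad 
\alpha_a=(1+O(h))\sum_tc_t\lambda_a^{t-1}\longrightarrow\frac1{1+\Delta_a/(2\delta k)}. \tag{7}
$$

The second lemma says that the classical computation tracks the disturbance of the reference state.

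**Lemma 6.3 (Tracking).** *Let $D_t=V_t\rho_0V_t^\dagger-\rho_t$. For every Pauli string $R$ and every $t\le T$,*

$$
\mathbb E\big[\operatorname{tr}(RD_t)^2\big]\le(1+O(\sqrt h))\frac{th}k.
$$

*Proof.* Abbreviate $U=U(p_t)$ and write

$$
\operatorname{tr}(RD_t)=\operatorname{tr}(U^\dagger RUD_{t-1})+Z,\qquad Z=\operatorname{tr}\big(R(U\rho_{t-1}U^\dagger-\rho_t)\big).
$$

Given $u_1,\dots,u_t$, the vectors $p_1,\dots,p_t$ are independent. The definition of $\rho_{t-1}$ therefore gives $\mathbb E[D_{t-1}\mid u_1,\dots,u_t,p_t]=0$. These conditioning variables determine $U$ and $Z$, so the two summands are orthogonal in $L^2$.

Unconditionally, $p_t$ is independent of $D_{t-1}$. By Lemma 6.2, the first summand has second moment at most $\max_{R'}\mathbb E[\operatorname{tr}(R'D_{t-1})^2]$.

For the second summand, put $\Omega_b=\operatorname{tr}(\rho_{t-1}\,i[P_b,R])$. Taylor's theorem gives $Z=\Omega\cdot(p_t-u_t)$, up to an error of $L^2$ norm $O(h)$. For real $v$ and $H=\sum_bv_bP_b$, Cauchy–Schwarz and $R^2=I$ give

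$$
(\Omega\cdot v)^2=|\operatorname{tr}(\rho_{t-1}[H,R])|^2\le4\operatorname{tr}(\rho_{t-1}H^2)=4v^{\mathsf T}C_tv.
$$

Taking $v=(C_t+\delta I)^{-1}\Omega$ shows that $\Omega^{\mathsf T}G_t\Omega\le1/k$. Hence $\mathbb EZ^2\le h/k+O(h^{3/2})$. The lemma follows by induction from $D_0=0$. ∎

### 6.3 Proof of Theorem 1.1

**The first moment.** In the Heisenberg picture, Step 3 replaces $X_a$ by $X_a+B_a(p)$, where $B_a(p)=\frac1k\sum_jA_a(p)^{(j)}$. Since $\phi_u$ is real, $X_a$ has mean zero. By (7), $\mathbb EY_a=\alpha_a\operatorname{tr}(P_a\rho)$ and $\mathbb E\mu_a(u)=\alpha_a\operatorname{tr}(P_a\rho_0)$. The estimator is therefore exactly unbiased.

**The second moment.** The function $\overline{X_a\phi_u}\,\phi_u$ is purely imaginary, so the symmetrized cross terms involving $X_a$ vanish. Separating the variance of $B_a(p)$ in $\rho^{\otimes k}$ from the variance of its mean gives

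$$
\alpha_a^2\operatorname{Var}[\widehat o_{P_a}]
=\mathbb E\|X_a\phi_u\|^2+\frac1k\mathbb E\operatorname{Var}_\rho(A_a(p))+\operatorname{Var}\big[\operatorname{tr}(\rho A_a(p))-\mu_a(u)\big]. \tag{8}
$$

The second term is at most $1/k$. Since $(C_t)_{aa}=1$, the first is

$$
\frac1{k^2}\sum_tc_t^2\big((4hG_t)^{-1}\big)_{aa}=\frac{1+\delta}k\sum_the^{-2th}\le\frac{1+\delta}{2k}.
$$

We split the random variable in the third term as

$$
\operatorname{tr}((\rho-\rho_0)A_a(p))+E,\qquad E=\operatorname{tr}(\rho_0A_a(p))-\mu_a(u).
$$

By (6), Lemma 6.2, and Minkowski's inequality, the first summand has $L^2$ norm at most $\beta$.

To bound $E$, note that $\mu_a(u)$ is the best $L^2$ predictor of $\operatorname{tr}(\rho_0A_a(p))$ from $u$. Compare it with the predictor $\sum_tc_t\operatorname{tr}(P_a\rho_{t-1})$. Writing $\zeta_t=\operatorname{tr}(P_aD_t)$, we obtain from (6) that

$$
\|E\|_{L^2}\le\Big\|\sum_tc_t\zeta_{t-1}\Big\|_{L^2}+O(\sqrt h).
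$$

Given the pairs $(u_s,p_s)$ with $s<t$, both terms of $D_{t-1}$ evolve on average by the same channel $X\mapsto\mathbb E[U(p_t)XU(p_t)^\dagger]$. So the conditional mean of $\zeta_t$ is $\lambda_a\zeta_{t-1}$. As $|\lambda_a|\le1$, we have $\mathbb E[\zeta_t\zeta_{t'}]\le\mathbb E\zeta_{\min(t,t')}^2$. Lemma 6.3 now gives

$$
\Big\|\sum_tc_t\zeta_{t-1}\Big\|_{L^2}^2\le\frac{1+o(1)}k\int_0^\infty\!\!\int_0^\infty e^{-s-s'}\min\{s,s'\}\,ds\,ds'=\frac{1+o(1)}{2k}.
$$

Substituting these bounds into (8),

$$
\alpha_a^2\operatorname{Var}[\widehat o_{P_a}]
\le\frac{3+\delta}{2k}+\Big(\frac1{\sqrt{2k}}+\beta+o(1)\Big)^2
\le\Big(\sqrt{\frac{2+\delta/2}k}+\beta+o(1)\Big)^2.
$$

By (7), $\alpha_a^{-1}\le1+\Delta/(2\delta k)+o(1)$. Both estimates leave positive slack in the claimed bound, so any sufficiently small $h$ proves the theorem. ∎

## References

- [AK65] E. Arthurs and J. Kelly. On the simultaneous measurement of a pair of conjugate observables. *Bell System Technical Journal* 44, 1965.
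- [ALPT10] R. Adamczak, A. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the AMS* 23, 2010.
- [BH13] F. Brandão and A. Harrow. Product-state approximations to quantum ground states. *STOC*, 2013.
- [Cat12] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques* 48, 2012.
- [CGY24] Sitan Chen, W. Gong, and Q. Ye. Optimal tradeoffs for estimating Pauli observables. *FOCS*, 2024. arXiv:2404.19105.
- [CGZ26] Senrui Chen, W. Gong, and S. Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: a metrological approach. arXiv:2602.04952.
- [Chr24] M. R. Christiansen. Hilbert–Schmidt estimates for fermionic 2-body operators. *Communications in Mathematical Physics* 405, 2024.
- [GM00] R. Gill and S. Massar. State estimation for large ensembles. *Physical Review A* 61, 2000.
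- [HKP20] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 2020.
- [KG09] J. Kahn and M. Guţă. Local asymptotic normality for finite dimensional quantum systems. *Communications in Mathematical Physics* 289, 2009.
- [KGKB25] R. King, D. Gosset, R. Kothari, and R. Babbush. Triply efficient shadow tomography. *PRX Quantum* 6, 2025.
- [KLMR26] U. Keskin, J. Luo, M. Majid, and M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
- [NZ26] A. Nayak and X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
- [PSW25] A. Pelecanos, J. Spilecki, and J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv preprint, October 2025.
- [Rub26] R. Rubin. Upper and lower bounds for few-copy Gaussian tomography, and the absence of a fermionic warm regime. arXiv:2611.07271.
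- [Sin24] P. Sinha. Dimension independent and computationally efficient shadow tomography. arXiv preprint, 2024.
- [Sve26] P. Svetlichnyy. Optimal lower bound on the sample complexity of coherent classical shadows for mixed states. arXiv:2610.18031.
- [TS26] Y. Tao and H. Shen. Structural lower bounds for quantum property estimation with persistent memory. arXiv:2611.05792.
- [ZRM21] A. Zhao, N. Rubin, and A. Miyake. Fermionic partial tomography via classical shadows. *Physical Review Letters* 127, 2021.
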